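# The Shortest Experiment for Data-driven Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much data must be collected from an unknown linear time-invariant (LTI) system before its response can be predicted uniquely. The data are noise-free, the system is controllable with lag at most $L$ and order at most $N$, and the guarantee must hold for every such system and all initial states. We first characterize the experiment inputs that give this guarantee. If the initial trajectory preceding the prediction has at least $L$ but fewer than $L+N$ samples, persistency of excitation of order $L+N+1$ is necessary, even to predict one step. From $L+N$ samples on, it is replaced by an inclusion between images of input Hankel matrices. Our main result is an exact formula for the worst-case length of the shortest deterministic experiment, offline and online, for every shift-invariant subspace of inputs to be predicted and every length of the initial trajectory. An explicit procedure attains it. For systems with poles in a disc of radius $\rho<1$, we also bound the worst-case amplification of output noise from both sides.

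## I. Introduction

Data-driven simulation [1] and predictive control [2] compute the response of an unknown system from one recorded experiment. Their guarantees come from the fundamental lemma [3], which requires a persistently exciting input. Such an experiment identifies the system, although an application may only need its response to a small family of inputs.

Working in the informativity framework [4], Stevens and Coulson [5] showed that data can determine a prediction without determining the system. Their sufficient condition is checked once the outputs have been measured, so it does not say which experiment to run. This leads to the question: *Which experiments are guaranteed in advance to allow a given set of predictions, and how short can they be?*

For identification the answer is known. Persistency of excitation is necessary if one input is to serve all controllable systems [6], [7]. Choosing inputs online, from past outputs, shortens the experiment [8]. Building on [9], Camlibel, van Waarde and Rapisarda [10] found the shortest identification experiment for each system. With $m$ inputs, lag at most $L$ and order at most $N$, the resulting worst-case lengths are
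$$L+N+m(L+N+1)\ \text{ offline},\qquad L+N+m(L+1)\ \text{ online}.$$

Weaker input conditions are available under additional prior knowledge [11], or for almost all single-input single-output systems and initial states [12]. In both cases the goal is still to recover the whole system. The conditions of [13] are tailored to one simulation task, but involve the unknown state trajectory.

We answer the question for prediction, for controllable systems and in the worst case over systems and initial states. There are three contributions.

First, for noise-free data we give a necessary and sufficient condition on the inputs alone for unique prediction (Theorem 1). It changes abruptly when the length $T_{\rm ini}$ of the initial trajectory reaches $L+N$.

Second, we find the shortest deterministic noise-free experiment for every shift-invariant space $\mathcal U$ of inputs and every $T_{\rm ini}$ (Theorem 2), and we construct it (Algorithm 1). For $T_{\rm ini}=L+N$ and $\mathcal U\ne\{0\}$ the lengths are
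$$L+N+d_{L+N+1}(\mathcal U)\ \text{ offline},\qquad L+N+d_{L+1}(\mathcal U)\ \text{ online},$$
where $d_k(\mathcal U)$ is an explicit count of exponential signals. When $\mathcal U$ contains all inputs, these are the identification lengths. For one sinusoid per channel, at distinct frequencies, both equal $L+N+2m$.

Third, for systems with a stability margin, we show that a quantitative form of the input condition governs the worst-case effect of output noise (Theorem 3).

Section II collects preliminaries and Section III states the problem. Sections IV, V and VI prove the three theorems. Section VII contains a numerical example and Section VIII concludes.

*Notation:* Signals are defined on $\mathbb Z_{\ge0}$ or on an initial segment of it, and $(\sigma w)(t)=w(t+1)$. The *$k$-windows* of $w$ are the vectors $w_{[t,t+k-1]}$. For a finite signal they are the columns of the Hankel matrix $\mathcal H_k(w)$, which is void, with image $\{0\}$, if $w$ has fewer than $k$ samples. The signal is *persistently exciting of order $k$* if $\mathcal H_k(w)$ has full row rank.

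For a space $\mathcal S$ of signals, $\mathcal S_k$ is the set of restrictions to $[0,k-1]$. A polynomial row $f$ of degree less than $k$ is identified with the functional $w_{[t,t+k-1]}\mapsto(f(\sigma)w)(t)$. It *annihilates* $w$ if $f(\sigma)w=0$. Polynomials are real unless stated otherwise.

## II. Preliminaries

The *behavior* $\mathcal B$ of the system
$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),$$
with $m\ge1$ inputs and $p\ge1$ outputs, is the set of all its trajectories $w=(u,y)$. A representation of least state dimension is observable. Its dimension is the *order* $n(\mathcal B)$ and its observability index is the *lag* $\ell(\mathcal B)$. We call $\mathcal B$ *controllable* if this representation is controllable.

The model class $\mathcal M$ consists of all behaviors with lag at most $L$ and order at most $N$. Throughout,
$$1\le L\le N\le pL,\qquad K:=L+N+1 .$$
Since $\ell(\mathcal B)\le n(\mathcal B)\le p\,\ell(\mathcal B)$, any positive bounds can be reduced to this form without changing $\mathcal M$. We use three standard facts.

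- **(F1)** A trajectory of length at least $\ell(\mathcal B)$ determines the initial state, and hence the response to any further inputs. If $\mathcal B\in\mathcal M$, a signal of length greater than $L$ is a trajectory of $\mathcal B$ exactly when all its $(L+1)$-windows lie in $\mathcal B_{L+1}$ [14, Lemma 3].
- **(F2)** If $\mathcal B$ is controllable, $w\in\mathcal B_T$, and the input of $w$ is persistently exciting of order $k+n(\mathcal B)$, then $\operatorname{im}\mathcal H_k(w)=\mathcal B_k$ [3].
- **(F3)** Each $\mathcal B\in\mathcal M$ satisfies an equation $\chi(\sigma)y=R(\sigma)u$ with $\chi(z)=z^{N-n(\mathcal B)}\det(zI-A)$ and $\deg R\le N$. This follows from the Cayley–Hamilton theorem. Its use in excitation arguments goes back at least to [15].

Let $\mathcal B^*\in\mathcal M$ be the true system. Consider data $w^{\rm d}\in\mathcal B^*_T$, an initial trajectory $w^{\rm ini}\in\mathcal B^*_{T_{\rm ini}}$, and future inputs $u^{\rm f}$ of length $T_{\rm f}\ge1$. Let $\Sigma_{\rm d}$ and $\Sigma_{\rm ini}$ be the sets of systems in $\mathcal M$ having $w^{\rm d}$ and $w^{\rm ini}$, respectively, as a trajectory.

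Following [5, Definition 1], the data are *informative for unique prediction of $u^{\rm f}$ from $w^{\rm ini}$* if every system in $\Sigma_{\rm d}\cap\Sigma_{\rm ini}$ has exactly one continuation of $w^{\rm ini}$ with inputs $u^{\rm f}$, and all these continuations coincide. We use the sufficient condition of [5] in the following form.

**Lemma 1.** Let $T_{\rm ini}\ge L$, and let $w$ be $w^{\rm ini}$ followed by its true continuation. If every $(L+1)$-window of $w$ lies in $\operatorname{im}[\mathcal H_{L+1}(w^{\rm d})\ \ \mathcal H_{L+1}(w^{\rm ini})]$, then the data are informative for unique prediction.

*Proof.* This image lies in $\mathcal B_{L+1}$ for every $\mathcal B\in\Sigma_{\rm d}\cap\Sigma_{\rm ini}$. Now apply (F1). ∎

In this situation the procedure PredictAndWeave of [5], with lag parameter $L$, computes the prediction. All our noise-free guarantees pass through Lemma 1, so that procedure applies to them.

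## III. Problem Statement

We begin with an example in which the value of an experiment depends on $T_{\rm ini}$.

**Example 1.** Let $m=p=L=N=1$ and $u^{\rm d}=y^{\rm d}=(1,1,1)$. Under a constant input, $\delta=y-u$ satisfies $\delta(t+1)=a\delta(t)$ in every explaining system, and the data say nothing about $a$. One initial sample with $\delta(0)\neq0$ therefore allows no prediction. Two initial samples always suffice, because they either reveal $a$ or show that $\delta=0$. •

We adapt the notion of a universal input from [7] to prediction.

**Definition 1.** An input $u^{\rm d}$ is *universal for* $(u^{\rm ini},u^{\rm f})$ if, for every controllable $\mathcal B^*\in\mathcal M$ and all its trajectories $w^{\rm d},w^{\rm ini}$ with inputs $u^{\rm d},u^{\rm ini}$, the data are informative for unique prediction of $u^{\rm f}$ from $w^{\rm ini}$.

An experiment usually has to serve many predictions. An *input class* is a linear space $\mathcal U$ of signals $\mathbb Z_{\ge0}\to\mathbb R^m$ with $\sigma\mathcal U\subseteq\mathcal U$. Examples are constants, periodic signals, the outputs of an exosystem, and signals with some channels free and others constrained.

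**Definition 2.** Fix $T_{\rm ini}$. The data are *informative for $\mathcal U$* if, for every $(u,y)\in\mathcal B^*$ with $u\in\mathcal U$ and every $T_{\rm f}\geq 1$, they are informative for unique prediction of $u_{[T_{\rm ini},T_{\rm ini}+T_{\rm f}-1]}$ from $(u,y)_{[0,T_{\rm ini}-1]}$.

An *online design* of length $T$ is a deterministic rule that selects $u^{\rm d}(t)\in\mathbb R^m$ from $w^{\rm d}_{[0,t-1]}$, for $0\le t<T$. It is *offline* if it ignores the outputs. It *succeeds* if its data are informative for $\mathcal U$ for every controllable $\mathcal B^*\in\mathcal M$ and every initial state. Extra samples can only shrink $\Sigma_{\rm d}$, so a design that sometimes stops early is counted by its worst-case length.

**Problem 1.** Characterize the universal inputs, and find the least lengths $T_{\rm off}$ and $T_{\rm on}$ of successful offline and online designs.

## IV. Universal Inputs for Prediction

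Our necessity proofs use two systems that are hard to tell apart. The idea of building an unfavorable system from a left kernel vector of the input Hankel matrix appears in [6], [7]. Here we need a pair of systems, both within the bounds $L$ and $N$, and the exact time at which they separate.

**Lemma 2.** Let $\omega\ne0$ be a $1\times m$ polynomial row of degree at most $L+N$. There are controllable $\mathcal B,\mathcal B'\in\mathcal M$, a monic polynomial $a$ of degree $N$, and a scalar *residual* signal $e$ for each $w=(u,y)\in\mathcal B$, with the following properties.

(i) For each $u$, the residuals of the trajectories with input $u$ are exactly the solutions of
$$a(\sigma)e=\omega(\sigma)u. \tag{1}$$

(ii) $w_{[0,T-1]}\in\mathcal B'_T$ if and only if $e(t)=0$ for all $t<T-L$.

(iii) If $\deg\omega\le L$ and $T\ge L$, then $y(t)=0$ for all $t<T$ if and only if $e(t)=0$ for all $t<T+N-L$.

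*Proof.* Write $N=\ell_1+\dots+\ell_{\bar p}$ with $\bar p\le p$, $\ell_1=L$ and $1\le\ell_i\le L$. Choose $\alpha\in\mathbb R$ so that $\omega$ vanishes at no root of $a:=z^N-\alpha$ or of $a-1$. This excludes finitely many values.

Write $\omega=aq+b$ with $\deg q\le L$ and $\deg b\le N$, and split
$$b=\sum_{i=1}^{\bar p}z^{\ell_1+\dots+\ell_{i-1}}b_i,\qquad\deg b_i\le\ell_i .$$
If $\deg\omega\le L$, take $q=0$, $b_1=\omega$, and $b_i=0$ for $i>1$. Define $\mathcal B$ by $y_i=0$ for $i>\bar p$ and
$$\sigma^{L}y_1=\alpha y_{\bar p}+b_1(\sigma)u,\qquad \sigma^{\ell_i}y_i=y_{i-1}+b_i(\sigma)u\quad(2\le i\le\bar p). \tag{2}$$
Put $e=y_{\bar p}+q(\sigma)u$. Define $\mathcal B'$ by adding $e$ to the right side of the first equation. This replaces $(\alpha,b_1)$ by $(\alpha+1,b_1+q)$.

Realize the $i$-th equation by a chain of $\ell_i$ delays in observer form. For given $u$, the $N$ initial states correspond bijectively to the free initial values $y_i(t)$, $t<\ell_i$, of (2). Thus both behaviors have order $N$ and lag at most $L$.

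The last $\bar p-1$ equations express the other outputs through $y_{\bar p}$ and $u$. The first equation then becomes $a(\sigma)y_{\bar p}=b(\sigma)u$, which proves (i). The transfer functions from $u$ to $y_{\bar p}$ in the two systems are $\omega/a-q$ and $\omega/(a-1)-q$. Both have McMillan degree $N$, so both systems are controllable.

The first equation at time $t$ involves only samples in $[0,T-1]$ exactly when $t<T-L$. A finite signal satisfying all equations of $\mathcal B'$ that fit in its interval extends recursively to a trajectory. This proves (ii).

In case (iii), $y_i=\sigma^{\ell_{i+1}+\dots+\ell_{\bar p}}e$ for $i\le\bar p$. These shifts run from $0$ to $N-L$ in steps of at most $L\le T$, which proves the claim. ∎

**Theorem 1.** Let $u=(u^{\rm ini},u^{\rm f})$ be any input sequence with $T_{\rm f}\ge1$.

(a) If $T_{\rm ini}<L$, no input is universal for it.

(b) If $L\le T_{\rm ini}<L+N$, then $u^{\rm d}$ is universal if and only if it is persistently exciting of order $K$.

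(c) If $T_{\rm ini}\ge L+N$, then $u^{\rm d}$ is universal if and only if
$$\operatorname{im}\mathcal H_K(u)\subseteq\operatorname{im}[\mathcal H_K(u^{\rm d})\ \ \mathcal H_K(u^{\rm ini})]. \tag{3}$$

*Proof.* For (a), take the system $\sigma^Ly_1=u_1$ with all other outputs zero. The initial trajectory leaves $y_1(T_{\rm ini})$ free.

($\Leftarrow$): In case (b), apply (F2) and Lemma 1. In case (c), let $r=(r_u,r_y)$ be a row of degree at most $L$ in the left kernel of $[\mathcal H_{L+1}(w^{\rm d})\ \ \mathcal H_{L+1}(w^{\rm ini})]$. By (F3), every trajectory of $\mathcal B^*$ satisfies
$$\chi(\sigma)\,r(\sigma)w=\omega(\sigma)u,\qquad\omega:=\chi r_u+r_yR,\quad\deg\omega<K .$$
Applied to $w^{\rm d}$ and $w^{\rm ini}$, this gives $\omega\mathcal H_K(u^{\rm d})=0$ and $\omega\mathcal H_K(u^{\rm ini})=0$. By (3), $\omega\mathcal H_K(u)=0$.

Along the trajectory to be predicted, $r(\sigma)w$ therefore obeys a homogeneous recursion of order $N$. Its first $T_{\rm ini}-L\ge N$ values vanish, so all its values vanish. Since $r$ was arbitrary, Lemma 1 applies.

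($\Rightarrow$): Suppose the stated condition fails. In case (b), choose $\omega\neq0$ with $\omega\mathcal H_K(u^{\rm d})=0$. In case (c), choose $\omega$ vanishing on the right side of (3) but not on the left side. Let the true system be $\mathcal B$ from Lemma 2.

Take the data trajectory whose residual starts with $N$ zeros. By (1), this residual vanishes for $t<T-L$, so $\mathcal B'\in\Sigma_{\rm d}$.

It remains to choose a trajectory with input $u$. In case (b), $T_{\rm ini}-L<N$, so we can prescribe $e(t)=0$ for $t<T_{\rm ini}-L$ and $e(T_{\rm ini}-L)=1$. In case (c), start $e$ with $N$ zeros. It then vanishes for $t<T_{\rm ini}-L$, but not for all $t<T_{\rm ini}+T_{\rm f}-L$. In both cases $\mathcal B'\in\Sigma_{\rm ini}$, and $\mathcal B'$ does not admit the true continuation. ∎

Thus, for a guarantee given in advance, persistency of excitation can be weakened only when $T_{\rm ini}\geq L+N$.

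## V. The Shortest Experiment

Condition (3) leads us to ask for the shortest signal whose $k$-windows span a space containing $\mathcal U_k$. Counting columns gives $T\ge k-1+\dim\mathcal U_k$ when $\mathcal U\neq\{0\}$. This bound is often far from attainable, because the windows must be consecutive pieces of one signal.

For $j\ge1$ and $\lambda\in\mathbb C$, let
$$\mu_j(\lambda)=\dim\{\xi\in\mathbb C^m\mid(\xi,\lambda\xi,\dots,\lambda^{j-1}\xi)\in\mathcal U_j+\mathrm i\,\mathcal U_j\},$$
and define
$$\gamma_j=\max\Big\{\min_\lambda\mu_j(\lambda),\ \max_\lambda\mu_j(\lambda)-1\Big\},\qquad d_k(\mathcal U)=\sum_{j=1}^k\gamma_j . \tag{4}$$
For the class of all inputs, $d_k=mk$.

Let $\mathcal A_j$ be the space of polynomial rows of degree less than $j$ that annihilate $\mathcal U$. By shift invariance, these are exactly the functionals vanishing on $\mathcal U_j$. Hence the values $f(\lambda)$, $f\in\mathcal A_j$, span a complex space of dimension $m-\mu_j(\lambda)$. It follows that $\mu_j(\lambda)$ is nonincreasing in $j$, and that $\mu_j$ equals its minimum at all but finitely many $\lambda$.

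**Lemma 3.** Let $\mathcal U\ne\{0\}$. If a signal $v$ of length $T$ satisfies $\mathcal U_k\subseteq\operatorname{im}\mathcal H_k(v)$, then $\operatorname{rank}\mathcal H_k(v)\ge d_k(\mathcal U)$. In particular, $T\ge k-1+d_k(\mathcal U)$.

*Proof.* Work over $\mathbb C$, and put $H_j=\mathcal H_j(v)$ and $h_j=\operatorname{rank}H_j$. Then $\mathcal U_j\subseteq\operatorname{im}H_j$ for $j\le k$, so $h_1\ge\dim\mathcal U_1=\gamma_1$. It suffices to show that $h_{j+1}-h_j\ge\gamma_{j+1}$ for $1\le j<k$.

Define $D_\lambda x=x_{[1,j]}-\lambda x_{[0,j-1]}$ on $(j+1)$-windows. Its kernel on $\operatorname{im}H_{j+1}$ has dimension at least $\mu_{j+1}(\lambda)$. Identifying coefficient vectors with polynomials $g$, we have
$$D_\lambda H_{j+1}g=H_j\big((z-\lambda)g\big).$$
So $D_\lambda$ maps $\operatorname{im}H_{j+1}$ onto $\{H_jg\mid g(\lambda)=0\}$, which has dimension at least $h_j-1$. This gives $h_{j+1}-h_j\ge\mu_{j+1}(\lambda)-1$ for every $\lambda$.

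Next, $D_\lambda$ maps $\mathcal U_{j+1}$ into $\mathcal U_j$, and this map has a nonzero kernel for some $\lambda=\lambda_0$. This is clear if $\dim\mathcal U_{j+1}>\dim\mathcal U_j$. Otherwise truncation is a bijection between these nonzero spaces, and $\lambda_0$ exists as an eigenvalue.

Write a nonzero kernel vector as $H_{j+1}g$. Then $g_0=(z-\lambda_0)g$ is a nonzero element of $\ker H_j$. Choose $\lambda$ with $g_0(\lambda)\ne0$. Adding multiples of $g_0$ shows that $\{H_jg\mid g(\lambda)=0\}=\operatorname{im}H_j$. Hence $h_{j+1}-h_j\ge\mu_{j+1}(\lambda)\ge\min\mu_{j+1}$. ∎

One signal attains this rank at all depths simultaneously.

**Lemma 4.** Let $\mathcal U\neq\{0\}$. There is a signal $v:\mathbb Z_{\geq0}\to\mathbb R^m$ with $v(0)\ne0$ whose shifts span an input class $\mathcal V$ satisfying $\mathcal U_k\subseteq\mathcal V_k$ and $\dim\mathcal V_k=d_k(\mathcal U)$ for all $k$.

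*Proof.* The integers $\nu_j=m-\gamma_j$ are nondecreasing. Let $\nu$ be their limit, and for $1\le i\le\nu$ let $j_i$ be the first $j$ with $\nu_j\ge i$. By (4), the values at $\lambda$ of the rows in $\mathcal A_{j_i}$ span dimension at least $i-1$ for every $\lambda$, and at least $i$ for all but finitely many $\lambda$.

We choose rows $f_i\in\mathcal A_{j_i}$ inductively, so that the matrix $F_i(\lambda)$ with rows $f_1(\lambda),\dots,f_i(\lambda)$ has rank at least $i-1$ everywhere and rank $i$ at all but finitely many points. Start from the void matrix $F_0$.

Given $F_{i-1}$, mark the finitely many points where its rank is $i-2$. Also mark one point where its rank is $i-1$ and the values of $\mathcal A_{j_i}$ span dimension at least $i$. At each marked point, the rows $f\in\mathcal A_{j_i}$ that fail to increase the rank form a proper real subspace. Choose $f_i$ outside these finitely many subspaces. Then $F_i$ has rank at least $i-1$ everywhere and rank $i$ at one point, which completes the induction.

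The rank properties imply that $F=F_\nu$ has Smith form
$$F=G\,[\operatorname{diag}(1,\dots,1,\phi)\ \ 0]\,V,$$
with $G,V$ unimodular and $\phi$ monic. Let $\eta$ be a scalar signal whose annihilators are exactly the multiples of $\phi$. Let $\zeta$ cycle through the unit vectors of $\mathbb R^{m-\nu}$, separated by ever longer runs of zeros, so that no nonzero row annihilates it. Put
$$v=V^{-1}(\sigma)(0,\dots,0,\eta,\zeta).$$
If $\nu=0$, put $v=\zeta$ and $\phi=1$.

If $g_1(\sigma)\eta+g_2(\sigma)\zeta=0$, then applying $\phi(\sigma)$ gives $g_2=0$, and so $\phi$ divides $g_1$. Hence the annihilators of $v$ are exactly the polynomial combinations of $f_1,\dots,f_\nu$. All of these annihilate $\mathcal U$, so $\mathcal U_k\subseteq\mathcal V_k$.

The rows $z^tf_i$ with $0\le t\le k-j_i$ are linearly independent and have degree less than $k$. Their number is $\nu_1+\dots+\nu_k$, so $\dim\mathcal V_k\le d_k(\mathcal U)$. Lemma 3, applied to a long prefix of $v$, gives equality.

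Finally, if $v(0)=0$, pick $t$ with $v(t)\ne0$. Replace $v$ by $(1+c\sigma^t)v$, where $c\ne0$ makes $1+cz^t$ coprime to $\phi$. This preserves the stated properties of $\eta$ and $\zeta$. ∎

Algorithm 1 turns this signal into an experiment. It uses the rank-increasing principle of [8], but only among inputs allowed by $\mathcal V$. Step 3 looks for an input on which the procedure Predict of [5] would return null.

> **Algorithm 1** (Experiment for Prediction)
>
> **Input:** an integer $\ell\ge1$, and $v,\mathcal V$ from Lemma 4.
>
> 1. Apply $v(0),\dots,v(\ell)$ and record the trajectory as $w^{\rm d}$.
> 2. Let $(\bar u,\bar y)$ be the last $\ell$ samples. Call $\xi\in\mathbb R^m$ *admissible* if $(\bar u,\xi)\in\mathcal V_{\ell+1}$.
> 3. Look for an admissible $\xi$ such that no vector in $\operatorname{im}\mathcal H_{\ell+1}(w^{\rm d})$ has inputs $(\bar u,\xi)$ and first $\ell$ outputs $\bar y$. If there is one, apply it, append the new sample to $w^{\rm d}$, and go to Step 2. Otherwise stop.

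**Lemma 5.** Run Algorithm 1, from any initial state, on a system $\mathcal B^*$ of order $n$ and lag at most $\ell$. Put $d=d_{\ell+1}(\mathcal U)$. The algorithm stops after $T$ samples, with $\ell+d\le T\le\ell+d+n$. The space $W=\operatorname{im}\mathcal H_{\ell+1}(w^{\rm d})$ then has the following properties.

(i) It contains all $(\ell+1)$-windows of the response to $v$ from the same initial state. In particular, $\operatorname{im}\mathcal H_{\ell+1}(u^{\rm d})=\mathcal V_{\ell+1}$.

(ii) There is a monic $\psi$ of degree $\ell+d+n-T\le n$ such that $W$ contains all $(\ell+1)$-windows of $\psi(\sigma)w$, for every $w\in\mathcal B^*$ with input in $\mathcal U$.

*Proof.* Let $X$ be the space of windows in $\mathcal B^*_{\ell+1}$ whose input part lies in $\mathcal V_{\ell+1}$. By (F1), $\dim X=d+n$. The columns $c_0,\dots,c_J$ of $\mathcal H_{\ell+1}(w^{\rm d})$ lie in $X$. The first is nonzero, and each later one is outside the span of its predecessors. So the algorithm stops, with $\dim W=T-\ell\le d+n$.

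Call $x'\in X$ a *successor* of $x\in X$ if $x'_{[0,\ell-1]}=x_{[1,\ell]}$. Every element of $X$ has a successor, because $\mathcal V$ is shift invariant. By the stopping rule and (F1), every successor of $c_J$ lies in $W$. Let $c_{J+1}$ be one of them.

Suppose $x=\sum_{i\le J}g_ic_i$ has a successor $x'$. Then $x''=\sum_{i\le J}g_ic_{i+1}\in W$ is also a successor of $x$. Hence $c_{J+1}+x'-x''$ is a successor of $c_J$, and therefore $x'\in W$.

Passing to a successor thus defines a linear map $\Phi$ on $X/W$. For any trajectory whose windows lie in $X$, the class of the window at time $t$ is $\Phi^t$ applied to the class of the first window.

The first window of the response to $v$ is $c_0\in W$. This proves (i), and hence $T-\ell\ge d$. Taking $\psi$ to be the characteristic polynomial of $\Phi$ proves (ii). ∎

Running the algorithm on the known system $y=0$, with $\ell=k-1$, requires no measurements. It gives a signal of length $k-1+d_k(\mathcal U)$ whose Hankel image contains $\mathcal U_k$. So Lemma 3 is sharp.

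The last lemma limits what a longer initial trajectory can contribute.

**Lemma 6.** Let $s\ge0$ and let $Z$ be a finite-dimensional space of polynomial rows. Suppose that, for all $\omega\in Z$ and $u\in\mathcal U$,
$$(\omega(\sigma)u)(t)=0\ \text{ for all }t<s\quad\Longrightarrow\quad(\omega(\sigma)u)(s)=0. \tag{5}$$
Then there is a monic $\pi$ of degree at most $s$ such that every $\omega\in Z$ annihilates $\pi(\sigma)\mathcal U$.

*Proof.* By (5), the functional $u\mapsto(\omega(\sigma)u)(s)$ on $\mathcal U$ is a linear combination of the corresponding functionals for $t<s$. By shift invariance, the ideal $\{\pi\mid\pi\omega\text{ annihilates }\mathcal U\}$ therefore has a monic generator $\pi_\omega$ of degree at most $s$.

Every $\pi_\omega$ divides the product of the generators belonging to a basis of $Z$. So only finitely many polynomials $\pi$ occur as generators, and $Z$ is the union of the corresponding subspaces $\{\omega\in Z\mid\pi\omega\text{ annihilates }\mathcal U\}$. A real vector space is not a finite union of proper subspaces, so one of them equals $Z$. ∎

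We can now prove the main result.

**Theorem 2.** Let $\mathcal U$ be any input class.

(a) If $T_{\rm ini}<L$, no design succeeds.

(b) If $L\le T_{\rm ini}<L+N$, then
$$T_{\rm off}=L+N+m(L+N+1),\qquad T_{\rm on}=L+N+m(L+1).$$

(c) Let $T_{\rm ini}=L+N+s$ with $s\geq0$, and let $\pi$ range over the monic polynomials of degree at most $s$. If $\pi(\sigma)\mathcal U=\{0\}$ for some $\pi$, then $T_{\rm off}=T_{\rm on}=0$. Otherwise
$$T_{\rm off}=L+N+\min_\pi d_{L+N+1}(\pi(\sigma)\mathcal U),\qquad T_{\rm on}=L+N+\min_\pi d_{L+1}(\pi(\sigma)\mathcal U).$$

*Proof.* Part (a) follows from the system used in Theorem 1(a).

*Upper bounds in (b).* Use Algorithm 1 for the class of all inputs. On the system $y=0$ with $\ell=L+N$, it gives an input of the stated length that is persistently exciting of order $K$. Theorem 1(b) applies to this input.

On the true system with $\ell=L$, it stops within the stated online length. Long prefixes of $v$ are persistently exciting of order $K$, so Lemma 5(i) and (F2) give $W=\mathcal B^*_{L+1}$. Lemma 1 applies.

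*Upper bounds in (c).* We use the following observation, which holds by induction on time. Suppose $g$ is monic and all $k$-windows of $g(\sigma)x$ lie in a subspace $W$. Then all $k$-windows of $x$ lie in the sum of $W$ and the span of the windows contained in the first $k-1+\deg g$ samples of $x$.

Fix $\pi$ and put $\mathcal U'=\pi(\sigma)\mathcal U$. For the offline bound, take a shortest $u^{\rm d}$ with $\mathcal U'_K\subseteq\operatorname{im}\mathcal H_K(u^{\rm d})$. It is empty if $\mathcal U'=\{0\}$, and has length $L+N+d_K(\mathcal U')$ otherwise. The observation with $g=\pi$ and $k=K$ gives (3) for every $u\in\mathcal U$.

For the online bound with $\mathcal U'\neq\{0\}$, run Algorithm 1 for $\mathcal U'$ with $\ell=L$. It uses at most $L+N+d_{L+1}(\mathcal U')$ samples. If $w\in\mathcal B^*$ has input in $\mathcal U$, then $\pi(\sigma)w\in\mathcal B^*$ has input in $\mathcal U'$. So all $(L+1)$-windows of $(\psi\pi)(\sigma)w$ lie in $W$. Since $L+\deg(\psi\pi)\le T_{\rm ini}$, the observation and Lemma 1 apply.

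*Lower bounds.* Exclude the case in which the claimed length is zero. The claimed lengths then exceed $L+N$. By padding, it suffices to consider a successful design of length $T\ge L+N$. Define a signal $u^0$ of length $T_0$ and a depth $k$ as follows.

- Offline: $T_0=T$, $k=K$, and $u^0=u^{\rm d}$.
- Online: $T_0=T-N$, $k=L+1$, and $u^0$ consists of the first $T_0$ inputs that the design selects when all measured outputs are zero.

Let $Z$ be the left kernel of $\mathcal H_k(u^0)$. Fix a nonzero $\omega\in Z$, and let the true system be $\mathcal B$ from Lemma 2. We claim that some initial state produces data with $\mathcal B'\in\Sigma_{\rm d}$. In the offline case this was shown in the proof of Theorem 1.

In the online case, the solution of (1) with input $u^0$ that starts with $N$ zeros vanishes for $t<T_0+N-L$. By Lemma 2(iii), $(u^0,0)\in\mathcal B_{T_0}$. Start the experiment from the initial state of this trajectory. By induction on time, the design reproduces $(u^0,0)$ during the first $T_0$ steps.

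Whatever the design does in its last $N$ steps, Lemma 2(iii) shows that the residual of the data vanishes for $t<T_0+N-L=T-L$. Lemma 2(ii) now proves the claim.

Since the design succeeds, parts (i) and (ii) of Lemma 2 give the following. For every $u\in\mathcal U$, each solution of (1) that vanishes for $t<T_{\rm ini}-L$ also vanishes at $t=T_{\rm ini}-L$.

In case (b) this is impossible, because the first $N$ values of a solution are free. So $Z=\{0\}$, and $T_0\ge k-1+mk$.

In case (c), applying it to the solution that starts with $N$ zeros gives (5). Lemma 6 then yields a $\pi$ with $(\pi(\sigma)\mathcal U)_k\subseteq\operatorname{im}\mathcal H_k(u^0)$. By Lemma 3, $T_0\ge k-1+d_k(\pi(\sigma)\mathcal U)$.

For both kinds of design, $T_0-(k-1)=T-(L+N)$. This gives the stated bounds. ∎

The lower bounds use only $T_{\rm f}=1$, so predicting one step costs as much as predicting over all horizons. They also use only controllable explaining systems, so adding controllability to the model class changes nothing. The upper bounds in (c) do not use controllability of the true system.

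The online procedure can also certify shorter initial trajectories. Suppose it is run for $\mathcal U$ with $\ell=L$ and stops $j$ samples before its worst-case length $L+N+d_{L+1}(\mathcal U)$. Then $\deg\psi\le j$, so the proof above shows that its data are informative for $\mathcal U$ whenever $T_{\rm ini}\ge L+j$. After a run of full length, $T_{\rm ini}=L$ is enough.

If $\mathcal U$ is the kernel of a polynomial matrix in $\sigma$, the minimization in (c) is finite. By the Smith form, $\pi(\sigma)\mathcal U$ depends only on the greatest common divisor of $\pi$ and the last nonzero invariant factor.

**Example 2.** Let $\mathcal U$ be given by $\phi_i(\sigma)u_i=0$ for $i=1,\dots,m$, where $\deg\phi_i=q_i\ge1$. Then $\mu_j(\lambda)$ counts the channels with $q_i\ge j$ or $\phi_i(\lambda)=0$. Consequently,
$$d_k=\begin{cases}\sum_i\min(k,q_i)&\text{if the }\phi_i\text{ are pairwise coprime},\\ (m-1)k+\min(k,q_1)&\text{if the }\phi_i\text{ are all equal}.\end{cases}$$
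For $m=10$, $L=N=20$ and $T_{\rm ini}=40$, we obtain the following lengths.

| Input class | $T_{\rm off}$ | $T_{\rm on}$ |
|---|---|---|
| All inputs | 450 | 250 |
| One sinusoid per channel, common frequency | 411 | 231 |
| One sinusoid per channel, distinct frequencies | 60 | 60 |

The last two classes have the same $\dim\mathcal U_k$ for every $k$. Dimensions alone therefore do not determine the cost of prediction. •

## VI. Noisy Outputs

Fix $0<\rho<1$, and let $\mathcal M_\rho$ consist of the systems in $\mathcal M$ whose matrix $A$ has spectral radius at most $\rho$. Gains and initial states are not bounded. Fix the inputs $u^{\rm d}$ and $u=(u^{\rm ini},u^{\rm f})$, which are known exactly.

The *noise gain* $\Lambda$ is the least constant such that
$$\|y^{\rm f}-\tilde y^{\rm f}\|\le\Lambda\,\|(y^{\rm d}-\tilde y^{\rm d},\,y^{\rm ini}-\tilde y^{\rm ini})\| \tag{6}$$
whenever $y^{\rm d},(y^{\rm ini},y^{\rm f})$ are responses of one system in $\mathcal M_\rho$ to $u^{\rm d},u$, and the signals with tildes are responses of a second such system. Norms are Euclidean, and $\Lambda=\infty$ if no constant works.

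Suppose the measured outputs $(y^{\rm d},y^{\rm ini})$ carry noise of norm at most $\varepsilon>0$. Then the best worst-case prediction error lies between $\Lambda\varepsilon$ and $2\Lambda\varepsilon$. The upper bound holds when predicting with any system and trajectories consistent with the measurements. For the lower bound, scale the outputs of a pair until their measured parts are at most $2\varepsilon$ apart, and report the midpoint.

For $T_{\rm ini}\ge2N$, let $P=[\mathcal H_{2N+1}(u^{\rm d})\ \ \mathcal H_{2N+1}(u^{\rm ini})]$, and let $Q$ consist of the last $T_{\rm f}$ columns of $\mathcal H_{2N+1}(u)$. Let $\kappa$ be the least constant with $\|\omega Q\|\le\kappa\|\omega P\|$ for all rows $\omega$. Thus $\kappa=\|P^\dagger Q\|_2$ if $\operatorname{im}Q\subseteq\operatorname{im}P$, and $\kappa=\infty$ otherwise. Unlike the quantitative excitation condition of [16], finiteness of $\kappa$ does not require full row rank.

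**Theorem 3.** If $T_{\rm ini}<2N$, then $\Lambda=\infty$. If $T_{\rm ini}\ge2N$, then for all $T$, $T_{\rm f}$ and all inputs,
$$1+\kappa\ \le\ 1+\Lambda\ \le\ \Big(\frac{1+\rho}{1-\rho}\Big)^{2N}(1+\kappa).$$

*Proof.* For the upper bound, assume $\kappa<\infty$. Let $\delta=y-\tilde y$, and let $\varepsilon$ denote the norm on the right side of (6). By (F3), both the data and the predicted trajectory satisfy
$$c(\sigma)\delta=\Omega(\sigma)u,\qquad c=\chi\tilde\chi,\quad\Omega=\tilde\chi R-\chi\tilde R .$$
The roots $\lambda_i$ of $c$ have modulus at most $\rho$. So the absolute values of its coefficients sum to at most $\beta=(1+\rho)^{2N}$. In the Frobenius norm this gives $\|\Omega P\|\le\beta\varepsilon$, and hence $\|\Omega Q\|\le\kappa\beta\varepsilon$.

In the last $T_{\rm f}$ equations, the terms involving $\delta^{\rm ini}$ have norm at most $(\beta-1)\varepsilon$, since they do not involve the leading coefficient of $c$. The matrix acting on $\delta^{\rm f}$ is $\prod_i(I-\lambda_iS)$, where $S$ is the downward block shift. Its inverse has norm at most $(1-\rho)^{-2N}$. Therefore
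$$\|\delta^{\rm f}\|\le(1-\rho)^{-2N}(\kappa\beta+\beta-1)\varepsilon,$$
which implies the upper bound.

For the remaining claims, assume $\Lambda<\infty$. Take any row $\omega$ of degree at most $2N$, and put $a_\pm=z^N\pm\alpha$ with $0<\alpha\le\rho^N$. Write $\omega=a_-q+b$ with $\deg b<N$, and set $b_-=b/(2\alpha)$ and $b_+=b_--q$. Then $a_+b_--a_-b_+=\omega$.

Consider the two single-output systems $a_\pm(\sigma)\xi_\pm=b_\pm(\sigma)u$. Since $a_+$ and $a_-$ are coprime, $\delta=\xi_--\xi_+$ ranges over all solutions of
$$(\sigma^{2N}-\alpha^2)\delta=\omega(\sigma)u .$$
Take an observable realization $(A,B,C,D)$ of order $N$ of each system. Append the outputs $\theta CA^{iL}x$ for $1\le i\le p-1$, with $\theta\ne0$. Because $N\le pL$, the resulting systems have lag at most $L$ and belong to $\mathcal M_\rho$.

Let $\theta\to0$ in (6), and then let $\alpha\to0$ with the initial values of $\delta$ fixed. We obtain $\|\delta^{\rm f}\|\le\Lambda\|(\delta^{\rm d},\delta^{\rm ini})\|$ for scalar signals whose first $2N$ values are arbitrary and which satisfy $\delta(t+2N)=(\omega(\sigma)u)(t)$, with $u^{\rm d}$ in place of $u$ for the data.

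If $T_{\rm ini}<2N$, take $\omega=0$ and a single nonzero value $\delta^{\rm f}(0)$. This is a contradiction. If $T_{\rm ini}\ge2N$, zero initial values give $\|\omega Q\|\le\Lambda\|\omega P\|$, so $\kappa\le\Lambda$. ∎

Hence the noise gain is finite exactly when $T_{\rm ini}\ge2N$ and (3) holds with $L$ replaced by $N$. In particular, $L$ plays no role in whether it is finite. For $T_{\rm ini}\geq 2N$, the shortest offline experiment with finite gain for each $u\in\mathcal U$ and each horizon has the length $T_{\rm off}$ of Theorem 2(c) with $L=N$.

## VII. Numerical Example

We use the system from the example in [5], with $m=L=N=2$ and $p=1$. In input-output form it reads
$$y(t+2)=\tfrac12y(t+1)-\tfrac12y(t)+u_1(t+1)+\tfrac12u_1(t)+u_2(t+1)+\tfrac32u_2(t).$$
Let $\mathcal U$ consist of the inputs with $u_1$ constant and $u_2$ a multiple of $(-1)^t$. Theorem 2 gives the following pairs $(T_{\rm off},T_{\rm on})$.

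| $T_{\rm ini}$ | 2 or 3 | 4 | 5 | at least 6 |
|---|---|---|---|---|
| $\mathcal U$ | (14, 10) | (6, 6) | (5, 5) | (0, 0) |
| Constant inputs | (14, 10) | (10, 8) | (0, 0) | (0, 0) |
| All inputs | (14, 10) | (14, 10) | (14, 10) | (14, 10) |

For $\mathcal U$ we may take $v(t)=(1,(-1)^t)$. Started from rest, Algorithm 1 with $\ell=2$ records $y^{\rm d}=(0,2,3,1.5,1.25,0.875)$. This run has the full length $6$, so its data are already informative for $\mathcal U$ with $T_{\rm ini}=2$.

Started in periodic steady state, the algorithm stops after recording $y^{\rm d}=(1.75,1.25,1.75,1.25)$. These data are also explained by the static system $\delta=0$, where $\delta:=y-1.5u_1-0.25u_2$.

Now let $u(t)=(2,4(-1)^t)$ and $y^{\rm ini}=(0,6,8,2)$, so that $\delta^{\rm ini}=(-4,4,4,0)$. Modulo the data windows, the two initial windows are $(-4,4,4)$ and $(4,4,0)$. Half their difference is $(4,0,-2)$. This forces $\delta(4)=-2$ and $y(4)=2$, which is the true value.

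With only the first three initial samples, every system $\delta(t+2)=(1+c)\delta(t+1)+c\,\delta(t)$ explains the observations. It predicts $\delta(3)=4+8c$, which is arbitrary. So for these data the threshold $T_{\rm ini}=L+N=4$ is attained.

## VIII. Conclusion

For noise-free data from controllable LTI systems with bounded lag and order, we characterized the inputs that guarantee unique prediction. We found the exact worst-case length of the shortest deterministic experiment, offline and online, for every input class and every length of the initial trajectory. Guaranteed prediction is as costly as identification until the initial trajectory has $L+N$ samples, and from then on its cost is given by (4).

Designs that are randomized, or that may fail on a set of systems of measure zero, remain to be studied. The factor in Theorem 3 is exponential in $N$, and we have not given an efficient predictor for noisy data.
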